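\documentclass[a4paper,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\T{{\mathbb T}}
\newcommand{\lt}{{L^2(\R)}}
\newcommand{\ft}{{\mathcal F}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\M}{{\mathcal M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\len}{len}

\begin{document}

\title[Vector-valued holomorphic phase retrieval]{Sumsets, exponential polynomials and vector-valued holomorphic phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask on which families of parallel lines the Euclidean norm determines an entire map $F:\C\to\C^n$ up to a unitary matrix. For $n=1$, Liehr proved that $\R+i\Lambda$ has this property exactly when $\Lambda$ lies in no arithmetic progression. We extend this characterization to every $n$, with $\Lambda$ replaced by its $(2n-1)$-fold sumset, and show that $2n-1$ is optimal. For maps of exponential type, $\R+i\Lambda$ is a uniqueness set for all $n$ if and only if no nonzero exponential polynomial vanishes on $\Lambda$, and the number of generic lines needed for a given $n$ is exactly $4n-1$. The criterion in terms of exponential polynomials fails in the Fock space. As an application, spectrograms at $O(n\log n)$ positions of a Gaussian or Hermite window determine every mixed state of rank at most $n$ on $L^2(\R)$.
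\end{abstract}

\maketitle

\section{Introduction and results}

\subsection{General statements}

Let $\ft$ be a complex vector space of entire functions and let $n\in\N=\{1,2,\dots\}$. We wish to recover $F=(F_1,\dots,F_n)\in\ft^n$ from values of
$$
\|F(z)\|^2=|F_1(z)|^2+\dots+|F_n(z)|^2 .
$$
This is the intensity produced by $n$ mutually incoherent sources, or by a mixed quantum state. It does not change when $F$ is multiplied by a constant unitary matrix, so we write
$$
F\sim H \iff F=UH \ \text{ for some unitary } U\in\C^{n\times n}.
$$
A set $\U\subseteq\C$ is called a \emph{uniqueness set in} $\ft^n$ if any $F,H\in\ft^n$ with $\|F\|=\|H\|$ on $\U$ satisfy $F\sim H$. The sets considered here are the unions of parallel lines
$$
\U_\theta(\Lambda)\coloneqq e^{i\theta}(\R+i\Lambda),\qquad \theta\in\R,\quad \Lambda\subseteq\R .
$$

The case $n=1$ is the holomorphic phase retrieval problem, and for parallel lines it is completely understood. Equidistant lines admit counterexamples \cite{AW,GL}. Three lines with incommensurable distances give uniqueness, as shown by Wellershoff \cite[Theorem 1]{W} and, for functions of finite order, observed by Jaming (see \cite[Section 1.4]{L}). Liehr \cite[Theorem 1.1]{L} found the exact condition. If $\ft$ contains the system $\mathcal E\coloneqq\{e^{\xi z}:\xi\in\C\setminus\{0\}\}$, then $\U_\theta(\Lambda)$ is a uniqueness set in $\ft$ precisely when $\Lambda$ lies in no arithmetic progression $a\Z+b$, where $a,b\in\R$. Related work treats circles and intersecting lines \cite{CP}, perturbed lattices \cite{GLR}, and uniformly discrete sets for analytic and polyanalytic Fock spaces \cite{DGLT}. All these theorems concern a single function, and we know of no earlier result on parallel lines for $n\geq2$.

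The proofs in \cite{L,W} compare the zeros of $F$ and $H$, whereas a vector-valued function typically has no zeros. The statement itself also breaks down, since three parallel lines never suffice for $n=2$ (Lemma \ref{lem:counter}). This leads to the following question.

\begin{quote}
\emph{Which families of parallel lines determine a vector-valued entire function, and what takes the place of arithmetic progressions?}
\end{quote}

Our first main result holds without any growth assumption. We denote by
$\Lambda^{(k)}\coloneqq\{\lambda_1+\dots+\lambda_k:\lambda_j\in\Lambda\}$
the $k$-fold sumset of $\Lambda$. In all statements, the angle $\theta\in\R$ is arbitrary.

\begin{theorem}\label{thm:sumset}
Let $\ft\supseteq\mathcal E$ be a vector space of entire functions, let $\Lambda\subseteq\R$, and let $k\geq 2n-1$. Then $\U_\theta(\Lambda^{(k)})$ is a uniqueness set in $\ft^n$ if and only if $\Lambda$ is not contained in an arithmetic progression. For $1\leq k\leq 2n-2$, this equivalence fails for $\Lambda=\{0,1,\sqrt2\}$.
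\end{theorem}

Liehr's theorem is the case $n=k=1$, of which we obtain a new proof.

Our second main result deals with sets that have no additive structure. An \emph{exponential polynomial} is a finite sum $p(t)=\sum_j P_j(t)e^{\mu_jt}$ with distinct frequencies $\mu_j\in\C$ and nonzero polynomials $P_j$. Its \emph{length} is $\sum_j(1+\deg P_j)$. Let $\len(\Lambda)$ be the least length of a nonzero exponential polynomial that vanishes on $\Lambda$, with $\len(\Lambda)=\infty$ if there is none.

\begin{theorem}\label{thm:type}
Let $\ft$ be a vector space of entire functions of exponential type which contains all exponential polynomials, and let $\Lambda\subseteq\R$.
\begin{enumerate}
\item If $\len(\Lambda)>2n$, then $\U_\theta(\Lambda)$ is a uniqueness set in $\ft^n$.
\item If $\len(\Lambda)\leq n+1$, then $\U_\theta(\Lambda)$ is not a uniqueness set in $\ft^n$.
\end{enumerate}
In particular, $\U_\theta(\Lambda)$ is a uniqueness set in $\ft^n$ for every $n$ if and only if $\Lambda$ is not contained in the zero set of a nonzero exponential polynomial.
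\end{theorem}

A set $\Lambda\subseteq\R$ lies in an arithmetic progression exactly when $\len(\Lambda)\leq2$. Thus progressions are the first level of a hierarchy of obstructions, and for $n=1$ the two parts combine to Liehr's criterion. That criterion does not depend on the growth of the functions. For $n\geq2$, growth does matter.

\begin{theorem}\label{thm:sigma}
For every $\varepsilon>0$ there are a set $\Lambda\subseteq\R$ with $\len(\Lambda)=\infty$ and entire maps $F,H:\C\to\C^2$, both of growth $O(e^{\varepsilon|z|^2})$, such that $\|F\|=\|H\|$ on $\R+i\Lambda$ and $F\not\sim H$.
\end{theorem}

For $\varepsilon<\pi/2$, the components of these maps belong to the Fock space.

\subsection{The number of lines}

Theorem \ref{thm:sumset} yields uniqueness sets made of $n(2n+1)$ lines. To lower this number, we use the sets
$$
\Gamma_N\coloneqq\{j+k\sqrt2: j,k\in\N,\ jk\leq N\},\qquad \#\Gamma_N\leq N(1+\log N).
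$$

\begin{theorem}\label{thm:number}
Let $\ft\supseteq\mathcal E$ be a vector space of entire functions.
\begin{enumerate}
\item The set $\U_\theta(\Gamma_{2n})$ is a uniqueness set in $\ft^n$.
\item If $m\leq4n-2$ and $\lambda_1,\dots,\lambda_m\in\R$ are linearly independent over $\Q$, then $\U_\theta(\{\lambda_1,\dots,\lambda_m\})$ is not a uniqueness set in $\ft^n$.
\item If $m\geq4n-1$ and all elements of $\ft$ have exponential type, then $\U_\theta(\{\lambda_1,\dots,\lambda_m\})$ is a uniqueness set in $\ft^n$ for almost every $(\lambda_1,\dots,\lambda_m)\in\R^m$.
\end{enumerate}
\end{theorem}

For exponential type, the three generic lines of the scalar problem therefore become exactly $4n-1$ lines. We do not know whether (3) holds without a growth assumption, or whether $O(n)$ parallel lines suffice for all entire maps. Theorem \ref{thm:type} also leaves open, for a fixed $n\geq2$, which sets with $n+1<\len(\Lambda)\leq2n$ give uniqueness.

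\subsection{Perturbed progressions}

For $n=1$, every perturbation of a progression by a null sequence of nonzero numbers restores uniqueness \cite{L}. For $n\geq2$ the speed of decay plays a role, and it is the very small perturbations that always succeed.

\begin{theorem}\label{thm:perturb}
Let $\ft\supseteq\mathcal E$ be a vector space of entire functions, let $a>0$, and let
\begin{equation}\label{eq:perturb}
\Lambda=\{aj+b+\delta_j:j\in\N\},\qquad b\in\R,\quad \delta_j\in\R\setminus\{0\}.
\end{equation}
If $\delta_{j+1}/\delta_j\to0$, then $\U_\theta(\Lambda)$ is a uniqueness set in $\ft^n$ for every $n$. On the other hand, for each $r\in(0,1)$ there is a set \eqref{eq:perturb} with $\delta_{j+1}/\delta_j\to r$ for which uniqueness fails in $\ft^2$.
\end{theorem}

\subsection{Mixed states and Hermite windows}

For a window $g\in\lt$, the spectrogram of $f=(f_1,\dots,f_n)\in\lt^n$ is
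$$
S_gf\coloneqq\sum_{j=1}^n|V_gf_j|^2,\qquad V_gf_j(x,\omega)=\int_\R f_j(t)\overline{g(t-x)}e^{-2\pi i\omega t}\,dt .
$$
We define $f\sim h$ as before. The class of $f$ corresponds to the positive operator $\sum_j\langle\cdot,f_j\rangle f_j$, that is, to an unnormalized mixed state of rank at most $n$. We say that $\U\subseteq\R^2$ is a \emph{uniqueness set for $S_g$ in} $Y\subseteq\lt^n$ if any $f,h\in Y$ with $S_gf=S_gh$ on $\U$ satisfy $f\sim h$. Let $\varphi(t)=e^{-\pi t^2}$, and let $R_\theta$ be the rotation of $\R^2$ by $\theta$.

\begin{theorem}\label{thm:gabor}
Let $g=P\varphi$, where $P\neq0$ is a polynomial of degree $d$, and put $N=2n(d+1)^2$.
\begin{enumerate}
\item For $\Lambda\subseteq\R$, the set $R_\theta(\R\times\Lambda^{(N-1)})$ is a uniqueness set for $S_g$ in $\lt^n$ if and only if $\Lambda$ is not contained in an arithmetic progression.
\item The set $R_\theta(\R\times\Lambda)$ is a uniqueness set for $S_g$ in $\lt^n$ if $\Lambda=\Gamma_N$, and also if $\Lambda$ has the form \eqref{eq:perturb} with $\delta_{j+1}/\delta_j\to0$.
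\end{enumerate}
\end{theorem}

For $n=1$ and $d=0$, part (1) is \cite[Theorem 1.2]{L}. The same class of windows is treated for $n=1$ in \cite{DGLT}, where a uniformly discrete uniqueness set is built from random points in growing annuli. Part (2) has a different character: with $\theta=\pi/2$, it uses finitely many explicit positions of the window and all frequencies.

On the half-line, the lines can be discretized with an arbitrarily large step. For $n=1$ this is contained in \cite[Theorem 1.3]{L}.

\begin{theorem}\label{thm:half}
Let $\alpha>0$ and let $\Lambda\subseteq\R$ satisfy $\len(\Lambda)>2n$. Then $\alpha\Z\times\Lambda$ is a uniqueness set for $S_\varphi$ in $L^2(\R_+)^n$. This applies to almost every set $\Lambda$ of $4n-1$ points.
\end{theorem}

\section{Proof of Theorem \ref{thm:sumset}}

For an entire function $A$ we put $A^*(z)=\overline{A(\bar z)}$. We begin with the flat case of Calabi's rigidity theorem \cite{Ca}.

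\begin{lemma}\label{lem:calabi}
If $F,H:\C\to\C^n$ are entire and $\|F\|=\|H\|$ on $\C$, then $F\sim H$.
\end{lemma}

\begin{proof}
The entire function $\sum_j\big(F_j(z)F_j^*(w)-H_j(z)H_j^*(w)\big)$ vanishes for $w=\bar z$, hence on $\C^2$. So $\langle F(z),F(w)\rangle=\langle H(z),H(w)\rangle$ for all $z,w$. Therefore $H(z)\mapsto F(z)$ extends to a linear isometry on the span of $H(\C)$, and then to a unitary map of $\C^n$.
\end{proof}

All our uniqueness proofs pass through the following linear notion.

\begin{definition}
Let $E\neq\{0\}$ be a finite-dimensional space of entire functions. A set $\Lambda\subseteq\R$ is \emph{degenerate for} $E$ if, for every $t\in\C$, some nonzero element of $E$ vanishes on $t+\Lambda$.
\end{definition}

\begin{lemma}\label{lem:reduction}
Let $\Phi=\sum_{j=1}^NA_j\overline{B_j}$ with entire $A_j,B_j$. If $\Phi$ vanishes on $\U_\theta(\Lambda)$ but not identically, then $\Lambda$ is degenerate for the span of the functions $A_j(2ie^{i\theta}\,\cdot)$.
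\end{lemma}

\begin{proof}
After a rotation, $\theta=0$. By expanding the $A_j$ in a basis of their span, we may take them to be linearly independent. For $\lambda\in\Lambda$, the entire function $x\mapsto\sum_jA_j(x+i\lambda)B_j^*(x-i\lambda)$ vanishes on $\R$, hence everywhere. The choice $x=2it+i\lambda$ gives
$$
\sum_jB_j^*(2it)\,A_j\big(2i(t+\lambda)\big)=0,\qquad t\in\C,\quad\lambda\in\Lambda .
$$
Since $\Phi\not\equiv0$, the vector $(B_j^*(2it))_j$ is nonzero for all $t$ outside a discrete set. This settles these $t$. For the remaining ones, normalize the vectors at nearby points and pass to a convergent subsequence.
\end{proof}

The function $\|F\|^2-\|H\|^2$ has the above form with $N=2n$, the $A_j$ being the components of $F$ and $H$. The two lemmas thus give the following principle.

\begin{quote}
$(*)$ If $\|F\|=\|H\|$ on $\U_\theta(\Lambda)$ and $F\not\sim H$, then $\Lambda$ is degenerate for the span of the components of $F(2ie^{i\theta}\,\cdot)$ and $H(2ie^{i\theta}\,\cdot)$. This space has dimension at most $2n$.
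\end{quote}

The next lemma is our source of counterexamples. For $n=1$ it produces pairs of the kind used in \cite{AW,L}.

\begin{lemma}\label{lem:counter}
Let $\ft\supseteq\mathcal E$ be a vector space of entire functions. In each of the following cases, $\U_\theta(\Lambda)$ is not a uniqueness set in $\ft^n$.
\begin{enumerate}
\item There is a sum $q(y)=\sum_{j=1}^nc_je^{\mu_jy}$, with $c_j,\mu_j\in\C$, such that $\re q$ vanishes on $\Lambda$ but not on all of $\R$.
\item There is an exponential polynomial $q$ of length at most $n$ with the same property, and $\ft$ contains all exponential polynomials.
\item The set $\Lambda$ is covered by $2n-1$ translates of $a\Z$ for some $a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first two cases, the binomial theorem gives $q(s+t)=\sum_{j=1}^na_j(s)b_j(t)$ with exponential polynomials $a_j,b_j$. In case (1) these are multiples of exponentials. Put $A_j(z)=a_j(e^{-i\theta}z/2i)$ and $B_j(z)=b_j^*(e^{-i\theta}z/2i)$. Then $F=(A_j+B_j)_j$ and $H=(A_j-B_j)_j$ satisfy
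$$
\|F(z)\|^2-\|H(z)\|^2=4\re\sum_jA_j(z)\overline{B_j(z)}=4\re q\big(\im(e^{-i\theta}z)\big).
$$
This function vanishes on $\U_\theta(\Lambda)$ but not identically, so $F\not\sim H$. In case (1), we multiply $F$ and $H$ by a common factor $e^{\xi z}$ so that the frequency $0$ does not occur. In both cases we then have $F,H\in\ft^n$.

For (3), let the translates be $a\Z+y_l$. The product $\prod_{l=1}^{2n-1}\sin(\pi(y-y_l)/a)$ is real on $\R$, and it is a linear combination of the functions $e^{\pm i\pi(2j-1)y/a}$ with $1\leq j\leq n$. Hence it equals $\re q$ for some $q$ as in (1).
\end{proof}

We now turn degeneracy into linear algebra over the field $\M$ of meromorphic functions on $\C$. Let $u_1,\dots,u_N$ be a basis of $E$ and put $\mathbf u=(u_1,\dots,u_N)\in\M^N$. The translations $T_a\mathbf v=\mathbf v(\cdot+a)$ map $\M$-subspaces of $\M^N$ onto $\M$-subspaces of the same dimension. Define
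$$
X(\Lambda)\coloneqq\operatorname{span}_\M\{T_\lambda\mathbf u:\lambda\in\Lambda\}.
$$
If $\Lambda$ is degenerate for $E$ and $\lambda_1,\dots,\lambda_N\in\Lambda$, then $\det(u_j(t+\lambda_l))_{j,l}=0$ for all $t$. Consequently,
\begin{equation}\label{eq:proper}
\Lambda\text{ is degenerate for }E\implies X(\Lambda)\neq\M^N .
\end{equation}
The following is a version of Casorati's classical criterion for linear dependence over periodic functions.

\begin{lemma}\label{lem:invariant}
Let $X\subseteq\M^N$ be an $\M$-subspace that contains a translate of $\mathbf u$. If the group $\{a\in\R:T_aX=X\}$ is dense in $\R$, then $X=\M^N$.
\end{lemma}

\begin{proof}
The space $X$ has a unique basis in reduced row echelon form, and $T_a$ carries it to the corresponding basis of $T_aX$. So the entries of this basis are meromorphic functions with a dense set of real periods, and hence constants. If $X\neq\M^N$, then some nonzero vector in $\C^N$ annihilates $X$. It then annihilates a translate of $\mathbf u$, which contradicts the linear independence of $u_1,\dots,u_N$.
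\end{proof}

The next proof rests on an alternative between growth and invariance. The same alternative underlies Kneser's addition theorem and its analogue for field extensions \cite{HLX}.

\begin{lemma}\label{lem:sumset}
If $\Lambda$ is not contained in an arithmetic progression, then $\Lambda^{(k)}$ is not degenerate for any space $E$ of dimension $N\leq k+1$.
\end{lemma}

\begin{proof}
Put $X_0=\M\mathbf u$ and $X_j=X(\Lambda^{(j)})$, so that $X_{j+1}=\sum_{\lambda\in\Lambda}T_\lambda X_j$. In particular $\dim X_{j+1}\geq\dim X_j$. Suppose that equality holds. Then $T_\lambda X_j=X_{j+1}$ for every $\lambda\in\Lambda$, so $X_j$ is invariant under the group generated by $\Lambda-\Lambda$. By assumption this group is not cyclic, hence it is dense. Lemma \ref{lem:invariant} gives $X_j=\M^N$.

The dimension thus increases at each step until it reaches $N$. Since $\dim X_0=1$ and $k\geq N-1$, we get $X_k=\M^N$, and \eqref{eq:proper} finishes the proof.
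\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sumset}]
\textbf{Step 1: necessity.} If $\Lambda\subseteq a\Z+b$, where we may take $a>0$, then $\Lambda^{(k)}\subseteq a\Z+kb$ and Lemma \ref{lem:counter}(3) applies.

\textbf{Step 2: sufficiency.} Combine $(*)$ with Lemma \ref{lem:sumset}, noting that $2n\leq k+1$.

\textbf{Step 3: optimality.} The set $\{0,1,\sqrt2\}^{(k)}$ is covered by the translates $\Z+l\sqrt2$ with $0\leq l\leq k$. For $k\leq2n-2$, Lemma \ref{lem:counter}(3) applies again.
\end{proof}

\section{Proofs of Theorems \ref{thm:type} and \ref{thm:sigma}}

A finite-dimensional space of entire functions is the solution space of a linear differential equation. We shall see that, for exponential type, suitable translates of this equation converge to one with constant coefficients. With Theorem \ref{thm:half} in mind, we treat functions bounded on a half-plane at the same time.

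Write $D(c,R)$ for the closed disc with centre $c$ and radius $R$. We use Landau's lemma \cite[\S3.9, Lemma $\alpha$]{T}. Let $W$ be holomorphic on $D(c,R)$ and satisfy $|W|<e^M|W(c)|$ there, with $M>1$. Then
\begin{equation}\label{eq:landau}
\Big|\frac{W'(z)}{W(z)}-\sum_\rho\frac1{z-\rho}\Big|\leq\frac{C_0M}R,\qquad z\in D(c,R/4),
\end{equation}
where $C_0$ is an absolute constant and $\rho$ runs through the zeros of $W$ in $D(c,R/2)$, with multiplicity. By Jensen's formula, there are at most $M/\log2$ such zeros.

\begin{lemma}\label{lem:logder}
Let $W_1,\dots,W_N$ be nonzero entire functions which are either all of exponential type or all bounded on a common half-plane. Then there is a sequence $(t_k)\subseteq\C$ such that, for each $j$, the functions $(W_j'/W_j)(t_k+\cdot)$ converge to a finite constant, uniformly on compact subsets of $\C$.
\end{lemma}

\begin{proof}
We first find $C>0$, points $c_k$, and radii $R_k\to\infty$ with
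\begin{equation}\label{eq:discs}
|W_j|<e^{CR_k}|W_j(c_k)|\quad\text{on }D(c_k,R_k),\qquad 1\leq j\leq N.
\end{equation}
Let $W=W_1\cdots W_N$. In the case of exponential type, take $R_k=k$ and $c_k=c$, where $W(c)\neq0$.

In the other case, after a rigid motion and multiplication by constants, we have $|W_j|\leq1$ for $\re z\geq0$. Suppose that $W(x)e^{ax}$ is bounded on $\R_+$ for every $a>0$. The Phragm\'en--Lindel\"of principle, applied first to the two quadrants and then to the half-plane, gives $|W(z)e^{az}|\leq1$ for $\re z\geq0$. Letting $a\to\infty$, we obtain the contradiction $W=0$. So there are $a>0$ and $x_k\to\infty$ with $|W_j(x_k)|\geq|W(x_k)|\geq e^{-ax_k}$, and we take $c_k=R_k=x_k$.

Fix a large $k$ and write $c=c_k$, $R=R_k$. Let $Z$ be the list of all zeros of $W_1,\dots,W_N$ in $D(c,R/2)$. By \eqref{eq:discs}, it has at most $C_1R$ entries, where $C_1=NC/\log2$. Put
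$$
S(t)=\sum_{\rho\in Z}\frac1{|t-\rho|}.
$$
The integral of $|t-\rho|^{-1}$ over a disc of radius $r$ is at most $2\pi r$. Hence the mean of $S$ over $D(c,R/8)$ is at most $16C_1$, and $S\leq32C_1$ on at least half of this disc. The discs $D(\rho,2R^{1/4})$, $\rho\in Z$, have total area $O(R^{3/2})$. For large $k$ we can therefore pick $t_k\in D(c,R/8)$ outside all of them with $S(t_k)\leq32C_1$.

If $|z|\leq R^{1/4}$, then $t_k+z\in D(c,R/4)$ and $|t_k+z-\rho|\geq|t_k-\rho|/2$ for all $\rho\in Z$. So \eqref{eq:landau} gives
$$
\big|(W_j'/W_j)(t_k+z)\big|\leq C_0C+64C_1,\qquad |z|\leq R_k^{1/4}.
$$
By Montel's theorem, these functions converge along a subsequence to bounded entire functions. The limits are constant by Liouville's theorem.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $E$ be an $N$-dimensional space of entire functions which are either all of exponential type or all bounded on a common half-plane. If $\Lambda$ is degenerate for $E$, then $\len(\Lambda)\leq N$.
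\end{proposition}

\begin{proof}
Let $u_1,\dots,u_N$ be a basis of $E$. Let $W_j=W(u_1,\dots,u_j)$ denote the Wronskians, with $W_0=1$. None of them vanishes identically. By Cauchy's estimates they satisfy the hypothesis of Lemma \ref{lem:logder}, in the second case on a smaller half-plane. Let $(t_k)$ be the sequence given by that lemma.

We recall the classical Frobenius factorization. The map $L_ju=W(u_1,\dots,u_j,u)/W_j$ is the only monic differential operator of order $j$ with meromorphic coefficients that annihilates $u_1,\dots,u_j$. Since $L_{j-1}u_j=W_j/W_{j-1}$, it follows that $L_j=(\partial-b_j)L_{j-1}$, and thus
$$
L_N=(\partial-b_N)\cdots(\partial-b_1),\qquad b_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}} .
$$
Each $b_j(t_k+\cdot)$ converges locally uniformly to a constant $\beta_j$, and so its derivatives tend to zero. The coefficients of $L_N$, translated by $t_k$, therefore converge locally uniformly to those of
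$$
L=(\partial-\beta_N)\cdots(\partial-\beta_1).
$$

Choose a nonzero $v_k\in E$ that vanishes on $t_k+\Lambda$, and put $p_k=v_k(t_k+\cdot)$. For large $k$ we have $W_N(t_k)\neq0$, so we can normalize $(p_k(0),\dots,p_k^{(N-1)}(0))$ to be a unit vector. Along a subsequence these vectors converge. Solutions of a linear differential equation depend continuously on its coefficients and initial data. Hence $p_k$ converges locally uniformly to a nonzero solution $p$ of $Lp=0$. This $p$ is an exponential polynomial of length at most $N$, and it vanishes on $\Lambda$ because every $p_k$ does.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:type}]
Part (1) follows from $(*)$ and Proposition \ref{prop:limit}.

For (2), let $p\neq0$ have length at most $n+1$ and vanish on $\Lambda$. After multiplying $p$ by a suitable $ce^{\xi t}$, we may assume that all frequencies lie in the closed upper half-plane, that $0$ is one of them, and that the polynomial attached to $0$ has leading term $it^d$.

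\textbf{Case 1: some frequency is not real.} This frequency does not occur in $p^*$, so $\re p=(p+p^*)/2$ does not vanish identically on $\R$. The function $q(t)=p(t)-it^d$ has length at most $n$, and $\re q=\re p$ on $\R$. Now use Lemma \ref{lem:counter}(2).

\textbf{Case 2: all frequencies are real.} Then one of $\re p$ and $\im p$ is a nonzero exponential polynomial on $\R$ with real coefficients, real frequencies, and length at most $n+1$. By Rolle's theorem and induction on the length, it has at most $n$ real zeros. So $\#\Lambda\leq n\leq2n-1$, and Lemma \ref{lem:counter}(3) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sigma}]
Let $\sigma$, $\zeta=\sigma'/\sigma$ and $\wp=-\zeta'$ be the Weierstrass functions of the lattice $\Z+i\Z$. We use the following standard facts \cite[Chapter XX]{WW}. The function $\sigma$ has growth $O(e^{C|z|^2})$ for some $C$, and
$$
\sigma^*=\sigma,\qquad\sigma(iz)=i\sigma(z),\qquad\zeta(z+1)=\zeta(z)+\pi .
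$$
Moreover, the entire functions $A=\sigma^2$ and $B=\sigma^2\wp=(\sigma')^2-\sigma\sigma''$ satisfy the addition formula
$$
\sigma(z+w)\sigma(z-w)=A(z)B(w)-B(z)A(w).
$$

\textbf{Step 1: the maps.} Apply $\partial_z-\partial_w$ to the addition formula and put $z=x+iy$, $w=\bar z$. Since $\sigma'(2iy)=\sigma'(2y)$, we get
$$
\sigma(2x)\sigma'(2y)=\re\big(A'(z)\overline{B(z)}-A(z)\overline{B'(z)}\big).
$$
Hence $F=(A'+B,\,A-B')$ and $H=(A'-B,\,A+B')$ satisfy
$$
\|F(z)\|^2-\|H(z)\|^2=4\sigma(2x)\sigma'(2y).
$$
So $F\not\sim H$, while $\|F\|=\|H\|$ on $\R+\frac i2\Lambda_0$, where $\Lambda_0=\{t\in\R:\sigma'(t)=0\}$. For small $\eta>0$, the maps $F(\eta\,\cdot)$ and $H(\eta\,\cdot)$ have the required growth. As $\len$ is invariant under dilations, it remains to prove that $\len(\Lambda_0)=\infty$.

\textbf{Step 2: the set.} The function $-\pi/\zeta$ has a simple zero at the origin and is real on the real axis. Let $\psi$ be its local inverse, and put $s_j=\psi(1/j)$ for large $j\in\N$. Then $s_j$ is real and $\zeta(j+s_j)=\zeta(s_j)+\pi j=0$. Thus $j+s_j\in\Lambda_0$.

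Suppose that an exponential polynomial $p\neq0$ vanishes on $\Lambda_0$. Grouping its frequencies modulo $2\pi i\Z$, we write
$$
p(t)=\sum_\nu e^{\mu_\nu t}Q_\nu(t,e^{2\pi it}),
$$
where the $Q_\nu$ are nonzero polynomials in two variables and the numbers $w_\nu=e^{\mu_\nu}$ are distinct. Since $j=-\zeta(s_j)/\pi$, we have
\begin{equation}\label{eq:relation}
0=p(j+s_j)=\sum_\nu w_\nu^j\,G_\nu(s_j),\qquad G_\nu(s)\coloneqq e^{\mu_\nu s}Q_\nu\Big(s-\frac{\zeta(s)}\pi,\,e^{2\pi is}\Big).
\end{equation}
No $G_\nu$ vanishes identically. Indeed, the leading coefficient of $Q_\nu$ with respect to its first variable is nonzero at $e^{-2\pi k}$ for some $k\in\Z$. As $\zeta$ has a pole at $ik$, the function $G_\nu$ has a pole or a nonzero value there.

Consequently $G_\nu\circ\psi$ is a nonzero meromorphic germ at $0$, and $G_\nu(s_j)=c_\nu j^{d_\nu}(1+o(1))$ with $c_\nu\neq0$ and $d_\nu\in\Z$. Among the indices with maximal $|w_\nu|$, let $I$ be the set of those with maximal $d_\nu$. Dividing \eqref{eq:relation} by the common value of $|w_\nu|^jj^{d_\nu}$, $\nu\in I$, gives
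$$
\sum_{\nu\in I}c_\nu\big(w_\nu/|w_\nu|\big)^j\to0,\qquad j\to\infty .
$$
But the Ces\`aro means of the squared modulus of this sum tend to $\sum_{\nu\in I}|c_\nu|^2>0$. This contradiction shows that $\len(\Lambda_0)=\infty$.
\end{proof}

\section{Proofs of the remaining results}

The index set $\{(j,k):jk\leq N\}$ behind $\Gamma_N$ is the hyperbolic cross. We borrow its use, as the union of all lower sets with at most $N$ elements, from Sauer's work on Prony's method \cite{S}; see also \cite{DKP}. The following lemma carries the argument over from spaces of exponentials to arbitrary spaces of entire functions.

\begin{lemma}\label{lem:cross}
The set $\Gamma_N$ is not degenerate for any space $E$ with $\dim E\leq N$.
\end{lemma}

\begin{proof}
We keep the notation of \eqref{eq:proper} and order $\N^2$ lexicographically. Call a pair $(j,k)$ \emph{new} if $T_{j+k\sqrt2}\mathbf u$ is not in the $\M$-span of the vectors belonging to smaller pairs. The vectors of the new pairs are linearly independent, so there are at most $N$ of them. They span $X=X(\N+\sqrt2\N)$, because $\N^2$ is well-ordered.

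If $(j,k)$ is not new, then neither is $(j+1,k)$ or $(j,k+1)$, as one sees by applying $T_1$ or $T_{\sqrt2}$ to a linear relation. So if $(j,k)$ is new, then all $jk$ pairs $(j',k')$ with $j'\leq j$ and $k'\leq k$ are new, which forces $jk\leq N$. Hence $X=X(\Gamma_N)$.

Finally, $T_1X\subseteq X$ and $T_{\sqrt2}X\subseteq X$, with equality since the dimensions agree. The claim follows from Lemma \ref{lem:invariant} and \eqref{eq:proper}.
\end{proof}

\begin{lemma}\label{lem:generic}
If $m\geq2N-1$, then $\len(\{\lambda_1,\dots,\lambda_m\})>N$ for almost every $(\lambda_1,\dots,\lambda_m)\in\R^m$.
\end{lemma}

\begin{proof}
A nonzero exponential polynomial of length at most $N$ solves a monic differential equation of order $N$ with constant coefficients. Multiplication by $ce^{\xi t}$, $c\neq0$, preserves its zeros. In this way we can arrange that the characteristic roots sum to zero and that one of the $N$ initial values at the origin equals $1$. It therefore suffices to consider $N$ families $(p_s)_{s\in\C^{2N-2}}$, in each of which $p_s(t)$ is entire in $(s,t)$ and $p_s\neq0$ for all $s$. For such a family, put
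$$
Y=\{(s,\lambda)\in\C^{2N-2}\times\C^m:p_s(\lambda_1)=\dots=p_s(\lambda_m)=0\}.
$$
This analytic set has discrete fibres over $\C^{2N-2}$, so $\dim Y\leq2N-2<m$. A holomorphic image of an analytic set of dimension $d$ is covered by countably many complex submanifolds of dimension at most $d$; this follows from stratification and the rank theorem, see \cite[Chapter 1]{Ch}. So the projection of $Y$ to $\C^m$ is covered by countably many zero sets of nonzero holomorphic functions on balls. Each of these meets $\R^m$ in a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:number}]
Part (1) follows from $(*)$ and Lemma \ref{lem:cross}. Part (3) follows from $(*)$, Proposition \ref{prop:limit} and Lemma \ref{lem:generic} with $N=2n$.

For (2), we may add points and assume that $m=4n-2$. Let $\T$ be the unit circle. For $\chi\in\T^{m\times n}$ define
$$
\Psi_\chi:\C^n\times\C^n\to\R^m,\qquad \Psi_\chi(a,b)=\Big(\re\sum_{j=1}^n\chi_{lj}\,e^{a_j+b_j\lambda_l}\Big)_{l=1}^m .
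$$

\textbf{Step 1: a regular zero for one choice of $\chi$.} Consider the set $\{w\in\T^n:\re\sum_jw_j=0\}$. It contains all vectors $(\pm i,\dots,\pm i)$, and all vectors with one entry $1$, one entry $-1$ and the other entries $i$. Its real span therefore has dimension $2n-1$. Choose $\R$-linearly independent elements $w^1,\dots,w^{2n-1}$ of this set. Let $\chi^0$ be the matrix whose rows $2s-1$ and $2s$ both equal $w^s$.

Then $\Psi_{\chi^0}(0,0)=0$, and the differential at this point has the components
$$
(a,b)\mapsto\re(w^s\cdot a)+\lambda_l\re(w^s\cdot b),\qquad l\in\{2s-1,2s\},
$$
where $w\cdot a=\sum_jw_ja_j$. The $4n-2$ numbers $\re(w^s\cdot a)$ and $\re(w^s\cdot b)$ can be prescribed freely, and $\lambda_{2s-1}\neq\lambda_{2s}$. So the differential is surjective. By the implicit function theorem, $\Psi_\chi$ has a zero $(a,b)$ with $\max_j|b_j|<1$ for every $\chi$ in a neighbourhood of $\chi^0$.

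\textbf{Step 2: realizing $\chi$ by frequencies.} By Kronecker's theorem, the set $\{(e^{i\tau\lambda_l})_l:\tau\geq\tau_0\}$ is dense in $\T^m$ for each $\tau_0$. Hence there are $\tau_1\geq2$ and $\tau_{j+1}\geq\tau_j+2$ such that $\chi=(e^{i\tau_j\lambda_l})_{l,j}$ lies in the above neighbourhood. With the corresponding zero $(a,b)$, put
$$
q(y)=\sum_{j=1}^ne^{a_j}e^{(b_j+i\tau_j)y}.
$$
Then $\re q(\lambda_l)=0$ for all $l$. The frequencies of $q$ are distinct and have positive imaginary parts, so $\re q$ does not vanish identically on $\R$. Lemma \ref{lem:counter}(1) completes the proof.
\end{proof}

The idea behind Theorem \ref{thm:perturb} is that a finite-dimensional space can only produce a bounded number of different scales.

\begin{lemma}\label{lem:scales}
A set of the form \eqref{eq:perturb} with $\delta_{j+1}/\delta_j\to0$ is not degenerate for any finite-dimensional space.
\end{lemma}

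\begin{proof}
Suppose that it is degenerate for $E$, and put $N=\dim E$ and $J=N^3+1$. Choose $z_0$ so that the Wronskian of a basis of $E$ is nonzero at the points $z_j=z_0+aj$, $1\leq j\leq J$. For each such $j$, the functionals
$$
c_{j,l}(u)=u^{(l)}(z_j)/l!,\qquad 0\leq l<N,
$$
then form a basis of the dual of $E$. Fix a norm on $E$. Degeneracy with $t=z_0-ak-b$ provides unit vectors $v_k\in E$ such that $v_k(z_j+\delta_{k+j})=0$ for $1\leq j\leq J$. Since $\delta_j\to0$, Taylor's formula gives
$$
\sum_{l=0}^{N-1}c_{j,l}(v_k)\,\delta_{k+j}^{\,l}=O(|\delta_{k+j}|^N),\qquad k\to\infty .
$$
The largest term on the left has modulus at least $c|\delta_{k+j}|^{N-1}$, with $c>0$ independent of $k$. For large $k$, there must therefore be a second term whose modulus is at least $1/(2N)$ times that of the largest. (If $N=1$, this is already a contradiction.) Passing to a subsequence of the indices $k$, we find for each $j$ two indices $l_j<l_j'$, independent of $k$, such that
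\begin{equation}\label{eq:scales}
|\delta_{k+j}|^{\,l_j'-l_j}\asymp\frac{|c_{j,l_j}(v_k)|}{|c_{j,l_j'}(v_k)|}.
\end{equation}
Here numerator and denominator are nonzero, and $\asymp$ means that the quotient of the two sides stays between two positive constants.

Consider the finitely many functionals occurring in \eqref{eq:scales}. Along a further subsequence, $|\phi(v_k)/\phi'(v_k)|$ converges in $[0,\infty]$ for any two of them. Call $\phi$ and $\phi'$ equivalent if the limit is finite and positive. Pairwise inequivalent functionals are linearly independent, because in a nontrivial linear combination evaluated at $v_k$, one term dominates all others. So there are at most $N$ classes.

The triple formed by the class of $c_{j,l_j}$, the class of $c_{j,l'_j}$ and the number $l_j'-l_j$ thus takes at most $N^3$ values. Two indices $j<j'$ share the same triple, and \eqref{eq:scales} yields $|\delta_{k+j}|\asymp|\delta_{k+j'}|$ along the subsequence. This contradicts $\delta_{k+j'}/\delta_{k+j}\to0$.
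\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perturb}]
The first claim follows from $(*)$ and Lemma \ref{lem:scales}. For the second, let $q(y)=-ie^{2\pi iy}-r^y$, so that $\re q(y)=\sin(2\pi y)-r^y$. For each $j\in\N$, this function changes sign on $[j,j+\frac14]$ and so has a zero $j+\delta_j$ with $0<\delta_j<\frac14$. From $\sin(2\pi\delta_j)=r^{j+\delta_j}$ we get $2\pi\delta_j/r^j\to1$, whence $\delta_{j+1}/\delta_j\to r$. Now apply Lemma \ref{lem:counter}(1) with $n=2$.
\end{proof}

It remains to transfer the results to spectrograms. For $g=P\varphi$, $f\in\lt$ and $z=x-i\omega$, we have
\begin{equation}\label{eq:stft}
V_gf(x,\omega)=\varphi(x)\int_\R f(t)\varphi(t)\,P^*\Big(t-\frac{z+\bar z}2\Big)e^{2\pi tz}\,dt=\varphi(x)\sum_{l=0}^d\bar z^{\,l}G_l(z)
\end{equation}
with entire functions $G_l$. The map $(x,\omega)\mapsto z$ sends $R_\theta(\R\times\Lambda)$ onto $\U_{\pi-\theta}(\Lambda)$.

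\begin{proof}[Proof of Theorem \ref{thm:gabor}]
Grohs and Liehr \cite{GL} proved that, for every window and every family of equidistant parallel lines, there are two non-equivalent functions in $\lt$ whose spectrograms agree on these lines. Appending zero components gives the necessity in (1).

Conversely, let $f,h\in\lt^n$ have equal spectrograms on one of the sets for which uniqueness is claimed. We have
$$
\Big|\sum_{l=0}^d\bar z^{\,l}G_l\Big|^2=\sum_{l,l'=0}^d\big(z^{l'}G_l\big)\overline{\big(z^lG_{l'}\big)} .
$$
So by \eqref{eq:stft}, the function $\Phi(z)=\varphi(x)^{-2}(S_gf-S_gh)(x,\omega)$ is a sum of $N$ products $A\overline B$ with entire $A,B$. Lemma \ref{lem:reduction}, together with Lemma \ref{lem:sumset}, \ref{lem:cross} or \ref{lem:scales}, shows that $\Phi=0$. Thus $S_gf=S_gh$ on $\R^2$.

The rest is the standard argument with ambiguity functions, see \cite{GKR}. The Fourier transform of $|V_gf_j|^2$ at $(\xi,\eta)$ equals $(V_{f_j}f_j\cdot\overline{V_gg})(-\eta,\xi)$. The function $V_gg$ is a nonzero polynomial times a Gaussian, so it is nonzero on a dense set. By continuity, $\sum_jV_{f_j}f_j=\sum_jV_{h_j}h_j$, and therefore
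$$
\sum_jf_j(t)\overline{f_j(s)}=\sum_jh_j(t)\overline{h_j(s)}\quad\text{for almost all }(t,s).
$$
Hence the vectors $(\langle f_j,\phi\rangle)_j$ and $(\langle h_j,\phi\rangle)_j$ have the same norm for every $\phi\in\lt$. So a single unitary matrix maps the second to the first for all $\phi$, which means that $f\sim h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
We pass from points to lines by the Laplace transform argument of \cite{L}. Let $f,h\in L^2(\R_+)^n$ have equal spectrograms on $\alpha\Z\times\Lambda$. Put
$$
F_j(z)=\int_0^\infty f_j(t)\varphi(t)e^{2\pi tz}\,dt,
$$
and define $H_j$ in the same way. These functions are entire and bounded for $\re z\leq0$, and $S_\varphi f(x,\omega)=\varphi(x)^2\|F(x-i\omega)\|^2$ by \eqref{eq:stft}. For $\lambda\in\Lambda$, the entire function
$$
x\mapsto\sum_j\big(F_j(x-i\lambda)F_j^*(x+i\lambda)-H_j(x-i\lambda)H_j^*(x+i\lambda)\big)
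$$
is bounded on the left half-plane and vanishes on $-\alpha\N$. This set violates the Blaschke condition, so the function is zero. Thus $\|F\|=\|H\|$ on $\U_\pi(\Lambda)$.

Since $\len(\Lambda)>2n$, the principle $(*)$ and the half-plane case of Proposition \ref{prop:limit} give $F\sim H$. The linear map $f_j\mapsto F_j$ is injective, so $f\sim h$. The last assertion of the theorem is Lemma \ref{lem:generic} with $N=2n$.
\end{proof}

\end{document}
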